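# Teaching Temporal Tasks of Arbitrary Complexity at a Constant Error Rate with log log n Cues

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies a robot that learns finite-trace temporal-logic tasks from a curriculum. In each round, it combines known tasks using a fixed set of templates and keeps the combination that best fits the trainer's feedback on its actions, including its decision to stop. We ask whether the tolerable rate of adversarial feedback errors can be independent of the complexity of the mission.

We first prove a barrier. In a deterministic environment, with worst-case tie-breaking and with each round's episodes fixed before its feedback, any positive error rate leaves only finitely many missions teachable, whatever the curriculum.

Our main result removes the barrier using *cues*: irrelevant random bits that are visible during training and switched off afterward. For every finite environment and every finite template set containing the basic connectives, there is a constant $\eta_0>0$ with the following property. Every mission of size $n$ can be taught exactly, with high probability, in $O(n)$ rounds of $O(\log n)$ constant-length episodes, while an adversary corrupts an $\eta_0$ fraction of the feedback in every round. The curriculum uses $(1+o(1))\log_2\log_2 n$ cues, which is optimal for this learner whenever the environment has infinitely many distinct missions. The constants are far from practical.

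**KEYWORDS:** learning from human feedback; curriculum learning; linear temporal logic; fault tolerance

## 1 INTRODUCTION

Evaluative feedback lets a person shape a robot's behavior without writing a reward function [9, 11]. Animal training suggests that approval and disapproval can convey very elaborate behavior when each lesson builds on earlier ones. It also suggests a second tool, the prompt that is used in training and later withdrawn. We show that the second tool can make the first one fault tolerant.

Wang, Trimbach, Lee, Ho, and Littman [17] proposed an agent that builds linear temporal logic (LTL) tasks one lesson at a time. Their analysis assumes that competing hypotheses can be distinguished by trajectories of length $m$, and the error rate it tolerates is below $1/(2m)$. Complex missions can need long trajectories, so this guarantee vanishes as missions grow. Yet 32.7% of the signals in their user study were wrong. Independent errors can be averaged away [3], but a trainer who always misjudges the same situations will not improve with repetition. Can one fixed level of trainer accuracy suffice for missions of every complexity?

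We answer this question for a finite-trace version of their model.

* **A barrier (Theorem 1).** In a deterministic environment, any positive adversarial error rate limits the agent to finitely many missions. This holds for every curriculum and for episodes of any length, provided that each round's episodes are fixed before its feedback and ties may favor known tasks.
* **A threshold (Theorem 3).** In any finite environment, about $\log\log n$ random cue bits allow every mission of size $n$ to be taught exactly at a constant adversarial error rate. Neither that rate nor the episode length depends on the mission.
* **The number of cues (Corollary 4).** The two results match to leading order.

Rivest and Sloan [14] showed how to teach a circuit gate by gate from random examples, to a learner that may abstain on rare inputs. Rajaraman et al. [13] obtain large savings from curricula for approximately simulating semiautomata, given a correct oracle. We know of no earlier result in which a curriculum gives exact identification at an adversarial error rate independent of the target's size. The statement is modeled on von Neumann's threshold theorem for unreliable circuits [16].

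A trainer and learner who agree on a code can simply transmit the mission, which is why teaching models restrict the learner [5, 6]. Our agent has no decoder, and its templates are fixed before the curriculum is designed. All of the protection must come from the choice of lessons.

## 2 PROBLEM DEFINITION

The environment is a finite Markov decision process $M=\langle S,A,T\rangle$ whose states are labeled with subsets of a finite set $P$ of propositions. A *path* is a finite nonempty sequence of states in which each step has positive probability under some action. Paths may start anywhere. An *episode* consists of a start state, a sequence of moves from $A$, and a final extra action, `done`.

Training proceeds in *rounds*. In each round the trainer has a task $\Phi$ in mind, called the *lesson*, and gives one binary signal per action. The ideal signals are as follows.

* A move is approved if it is optimal. That is, starting with it does not lower the supremum, over policies, of the probability of stopping on a path that satisfies $\Phi$.
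* The action `done` is approved if the path satisfies $\Phi$. We call this signal the *verdict*.

The verdict also follows optimality, except that stopping is disapproved when the task has become impossible. Without this convention, the tasks true and false would receive identical feedback.

The trainer makes two kinds of errors. First, each signal is flipped independently with probability $\theta<1/2$. Then an adversary, who sees everything, changes at most an $\eta$ fraction of the round's signals.

A *cue* is an additional proposition that stays constant during an episode and has no effect on the dynamics. With $k$ cues, an episode takes place in a *context* $z\in\{0,1\}^k$. Lessons may mention cues, but the *mission* $\Phi^*$ does not. After training, the agent operates in context $0$, with all cues off.

A sequence of lessons *teaches* $\Phi^*$ with probability $1-\xi$ if, for every adversary and tie-breaking rule, the agent's final task is equivalent to $\Phi^*$ in context $0$ with at least that probability.

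## 3 REPRESENTING TASKS

Tasks are LTL formulas interpreted on finite paths [4]. They are built from propositions, cues, $\top$, and $\bot$ using $\neg,\wedge,\vee,\Diamond,\Box,\mathcal U$ and, optionally, the next operator. Wang et al. use operators that expire at random [10]. Our results concern the finite-path semantics.

The *size* of a formula is its number of distinct subformulas. We write $\Phi[z]$ for $\Phi$ with its cues replaced by their values in $z$. Tasks $\Phi$ and $\Psi$ are *equivalent* if, for every $z$, the same paths satisfy $\Phi[z]$ and $\Psi[z]$. Equivalent tasks have the same ideal feedback and the same optimal policies. Since every suffix of a path is a path, they are also interchangeable inside larger formulas.

Teaching and active learning of temporal formulas have been studied without curricula. Xu et al. [18] select demonstrations for a learner with known preferences. Roy and Huang [15] identify a formula exactly by enumerating a bounded class and asking a correct teacher to label distinguishing traces. The agent considered here examines only polynomially many formulas per round.

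A *template* is a formula built from variables and connectives, such as $\Diamond(X\wedge\Diamond Y)$. We fix a finite set $\tau$ of templates that contains the identity $X$ and each single connective, and is otherwise arbitrary. Let $s$ bound the number of symbols in a template. Let $\tau(K)$ be the set of formulas obtained by substituting members of $K$ into templates.

The agent initially knows the set $K_0$ consisting of $P$, the cues, $\top$, and $\bot$. A *stepwise curriculum* is a sequence of lessons, each obtained by applying one connective to earlier lessons or members of $K_0$.

Logarithms are base 2. Unless stated otherwise, constants depend only on $M$ and $\tau$.

## 4 TRAINING ALGORITHM

Algorithm 1 uses the fewest-strikes rule of Wang et al. It departs from their algorithm in that a round's episodes do not depend on that round's feedback.

**Algorithm 1: Learning by fewest strikes**

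```
for each round i = 0, 1, 2, ... do
    H_i ← τ(K_i)
    run the round's episodes and collect feedback
    give each φ in H_i one strike for every signal that
        differs from the ideal signal for φ
    L_i ← one or two hypotheses with the fewest strikes
    K_{i+1} ← K_i ∪ L_i
return a member of the last L_i
```

In *random practice of length $m$*, episodes are independent. Each has a uniform context, a uniform start state, a uniform number of moves in $\{0,\dots,m-1\}$, and uniformly chosen moves.

To see what can go wrong, consider a connected deterministic grid with a table and a fridge, and the lesson
$$\Diamond(\mathit{table}\wedge\Diamond(\mathit{fridge}\wedge\Diamond(\mathit{table}\wedge\cdots)))$$
with $j$ landmarks. Every move is optimal, and a positive verdict requires at least $j$ actions. An error rate of $1/j$ can therefore make this lesson look exactly like $\bot$. Our first result shows that no choice of lessons avoids such problems.

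Call a tie-breaking rule *conservative* if it selects only from $K_i$ whenever some member of $K_i$ has the fewest strikes.

**Theorem 1.** *Let $M$ be deterministic, $\theta=0$, and $\eta>0$. Put $h=\lceil 3/\eta\rceil$ and $C=|S|(|A|+1)$. Let each round's episodes be chosen in any way before that round's feedback is given. For every sequence of lessons and every conservative tie-breaking rule, the adversary can force Algorithm 1 to return a formula of size at most*
$$|P|+k+2+2s\cdot 2^{\,2^kC^h}.$$
*The same bound holds in any $M$, with no errors, if all episodes have at most $h$ actions.*

In particular, with no cues, or any fixed number of them, only finitely many missions can be taught. This remains true when someone who knows the lesson selects the episodes.

To overcome the barrier, we construct curricula in which the agent can never form a hypothesis that is almost right.

**Lemma 2.** *For every finite $M$ and every $\tau$, there are constants $m$ and $\delta>0$ with the following property. Every mission $\Phi^*$ of size at most $n$ has a stepwise curriculum $\Gamma$, with $O(n)$ lessons and*
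$$k=\log\log n+O(\log\log\log n)$$
*cues, such that:*

1. *The last lesson is equivalent to $\Phi^*$ in context $0$.*
2. *Any two inequivalent formulas in $\tau(K_0\cup\Gamma)$ receive different verdicts with probability at least $\delta$ in an episode of random practice of length $m$.*

The idea is to view the mission as a circuit and insert, after each gate, a chain of stages of the form "if tag $t$ is on, replace the task so far by the small task $w$." Tags are Boolean functions of the cues, and all are off in context $0$.

Two hypotheses mention only boundedly many lessons, so they miss some segment of every chain. Suppose they differ because of a complicated subtask. With constant probability, the missed segment replaces that subtask by a small one on which they also differ. A short episode then reveals the difference.

Two obstacles remain. First, the small tasks must themselves be taught. A hypothesis can then mention them, and exposing it may require a task more complicated than any of them. We resolve this with a nested construction and a pigeonhole argument. Second, $\Theta(n)$ tags must be generated from very few cues, through lessons that also satisfy property 2. We resolve this by masking the computation of the tags with the output of a much smaller generator.

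The stages resemble the value injection queries of Angluin et al. [2], although here they are built into the lessons. Defeating an observer of boundedly many wires by masking comes from private circuits [8]. Our tag generator is a variant of a robust pseudorandom generator [7].

**Theorem 3.** *For every finite $M$ and every $\tau$, there are constants $m$ and $\eta_0>0$ with the following property. Let $\theta<1/2$, $\eta\le(1-2\theta)\eta_0$, and $0<\xi<1$. For every mission of size at most $n$, the curriculum of Lemma 2 teaches it to Algorithm 1 with probability $1-\xi$, using random practice of length $m$ and*
$$O\!\left(\frac{\log(n/\xi)}{(1-2\theta)^2}\right)$$
*episodes in each of its $O(n)$ rounds. The same holds if the agent counts strikes only on verdicts, in which case it runs in time polynomial in $n$ and the number of episodes.*

With the cues off, the learned task is correct on paths of every length, although training uses only paths with at most $m$ states. The number of rounds is optimal up to a constant for missions given by smallest formulas, because a round adds at most $2s$ subformulas.

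Some templates of Wang et al. take a known formula apart, for example by turning $\Diamond x$ and $\Diamond y$ into $\Diamond(x\wedge y)$. Theorem 3 permits these in addition to the single connectives, provided that ties are resolved in favor of single-connective hypotheses (Appendix A.4).

**Corollary 4.** *Suppose $M$ has infinitely many inequivalent missions. Fix $\theta=0$ and $0<\eta\le\eta_0$. Let $k(n)$ be the least number of cues with which every mission of size at most $n$ can be taught with probability $2/3$, using the random practice of Theorem 3. Then*
$$\log\log n-O(1)\ \le\ k(n)\ \le\ \log\log n+O(\log\log\log n).$$
*If $M$ is deterministic, $\log\log n-O(1/\eta)$ cues are necessary under every choice of episodes allowed by Theorem 1.*

To summarize, Theorem 1 shows that errors confine the agent to distinctions visible early in an episode. Lemma 2 uses cues to make every distinction the agent can draw visible early and often. Theorem 3 turns this into a constant error threshold, and Corollary 4 shows that the number of cues is asymptotically optimal.

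## 5 CONCLUSION AND FUTURE WORK

For an agent that composes templates and counts strikes, a fixed level of trainer accuracy suffices for finite-trace missions of every complexity, provided that training includes about $\log\log n$ irrelevant random bits.

The result establishes what is possible in principle. The threshold produced by the proof is very small, the other constants are very large, and people would need software assistance to give these lessons. Practical constants for specific templates are a natural next goal. We also leave open the case of expiring operators, and whether long episodes in a stochastic environment can take the place of cues.

## A APPENDIX

### A.1 Proof of Theorem 1

In a deterministic environment, the best achievable probability of satisfying a task is $0$ or $1$, and it never increases during an episode. A move is disapproved only when it lowers this value. Each task therefore disapproves of at most one move per episode. Counting the verdict, the ideal feedback for any two tasks differs in at most three signals per episode.

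Call the first $h$ signals of an episode *early* and the others *late*. The *profile* of a task lists its ideal early signals for all contexts, histories, and actions. It has at most $2^kC^h$ entries, so there are at most $B=2^{2^kC^h}$ profiles.

In round $i$, the adversary leaves the early signals unchanged. It chooses a hypothesis $\Psi\in H_i$ with the fewest early strikes, taking $\Psi\in K_i$ if possible. It then sets all late signals to their ideal values for $\Psi$. This changes at most three signals in each episode with more than $h$ actions, and none in the other episodes, so it is within the budget.

Now $\Psi$ has the fewest total strikes, and every hypothesis tied with it has the fewest early strikes. There are two cases.

**Case 1.** *$\Psi\in K_i$.* A conservative rule adds nothing to $K_i$.

**Case 2.** *$\Psi\notin K_i$.* No member of $K_i$ has the fewest early strikes. Early strikes depend only on the profile, so the selected hypotheses have profiles that do not occur in $K_i$.

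Case 2 occurs at most $B$ times, and each occurrence adds at most $2s$ subformulas. Every learned formula thus has size at most $|K_0|+2sB$.

If episodes have at most $h$ actions, there are no late signals. The argument then needs neither determinism nor errors. □

### A.2 Proof of Lemma 2

**Networks.** Write
$$x\oplus y=(x\wedge\neg y)\vee(\neg x\wedge y),\qquad \operatorname{sel}(t,x,y)=(t\wedge x)\vee(\neg t\wedge y).$$
A *network* is a sequence of tasks, called *wires*. Each wire is a member of $K_0$ or is obtained from earlier wires by one connective, by $\oplus$, or by $\operatorname{sel}$.

Expanding the last two operations gives a stepwise curriculum with at most five lessons per wire. Every lesson is a term with at most nine symbols in at most three wires. Any two template instances over the curriculum are therefore terms with at most $9s$ symbols each, involving at most
$$r=6s$$
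wires in total. We say that they *probe* these wires.

**Supplies.** Let $\mathcal B$ be a finite set of *blocks*. A *supply of length $N$* is a network built by Boolean operations from $\top$, $\bot$, and the cues, all of which count as its wires. It has distinguished wires $t_{\beta,1},\dots,t_{\beta,N}$ for each $\beta\in\mathcal B$. These are called *tags*, and they are false in context $0$. Each wire is assigned at most one block as its *owner*.

The supply is *$(r,\kappa,\delta_0)$-free* if the following holds. Take any context $z$, any set $R$ of at most $r$ wires, and any set $Q$ of at most $\kappa$ tags. Prescribe values for $Q$, subject only to keeping the value in $z$ for each tag whose block owns a wire of $R$. Then at least a $\delta_0$ fraction of contexts agree with $z$ on $R$ and give $Q$ the prescribed values.

**Lemma 5.** *For all $\mathcal B,r,\kappa$ there is $\delta_0>0$ such that $(r,\kappa,\delta_0)$-free supplies of every length $N$ exist, with $O(N)$ wires and $\log\log N+O(\log\log\log N)$ cues. The constants depend only on $\mathcal B,r,\kappa$.*

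We prove Lemma 5 in Appendix A.3 and use it here.

**Step 1: Witnesses.** Let $\mathcal C$ be the set of equivalence classes of cue-free tasks. In each context, every wire has a value in $\mathcal C$.

For a finite set $V\subseteq\mathcal C$, consider pairs of terms $\sigma,\sigma'$ with at most $27s$ symbols each, with variables among $y_1,\dots,y_{2r}$ and constants from $V$. There are finitely many such pairs. For each pair that differs somewhere on $\mathcal C^{2r}$, choose one tuple on which it differs. Let $W(V)$ be a finite set of cue-free formulas representing all entries of the chosen tuples.

**Step 2: The construction.** Put $J=2r+1$ and $q=rJ+1$. Let $V_0$ consist of the classes of $P\cup\{\top,\bot\}$. We define finite sets $W_j=W(V_{j-1})$, networks $\mathcal N_j(\phi)$ of *level* $j$, and finite sets $V_j$, by induction on $j\ge1$.

For a cue-free formula $\phi$, the network $\mathcal N_j(\phi)$ has one *chain* of wires for each subformula $g$ of $\phi$.

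* The first wire is $g\wedge g$ if $g$ is atomic. Otherwise, it applies the main connective of $g$ to the last wires of the chains of its operands.
* The chain continues through $q$ consecutive *segments*. Each segment has one *stage* for every pair $(j',w)$ with $1\le j'<j$ and $w\in W_{j'}$. At level 1, the segments are empty.
* A stage $(j',w)$ has its own tag $t$ and its own private copy of $\mathcal N_{j'}(w)$. If that copy has output $o$ and the preceding wire of the chain is $x$, the stage's wire is $\operatorname{sel}(t,o,x)$.

The *output* is the last wire of the chain for $\phi$. When all tags are off, it is equivalent to $\phi$. Let $V_j$ consist of $V_{j-1}$ and all values taken by wires of the networks $\mathcal N_j(w)$, $w\in W_j$, under all settings of their tags.

We use the network $\mathcal N_{J+1}(\Phi^*)$. All its private copies come from a finite list that does not depend on $\Phi^*$, so it has $O(n)$ wires. The level of a chain is the level of the network that directly contains it.

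We next assign *addresses*, which are words over $\{1,\dots,q\}$. The outermost network has the empty address. Chains and their first wires have the address of their network. In a chain with address $\alpha$, each stage in segment $i$ has address $\alpha i$, as do its wire, its tag, and its private copy. Addresses have length at most $J$.

Let $\mathcal B$ be the set of nonempty words of length at most $J$. Take the tags from a supply given by Lemma 5, with $N=O(n)$, giving each stage a distinct tag from the block named by its address. The constant $\kappa$ is fixed in Step 4. A supply wire with an owner has that owner as its address. The other supply wires and the members of $P$ have the empty address.

The curriculum $\Gamma$ is the expansion of the supply followed by $\mathcal N_{J+1}(\Phi^*)$, with the output last. Property 1 and the bounds on lessons and cues follow.

**Step 3: Reducing to small terms.** Let $\Psi,\Psi'\in\tau(K_0\cup\Gamma)$ have different values in a context $z$. The addresses of their probed wires contain at most $rJ$ digits. Choose a digit $i^*\in\{1,\dots,q\}$ that occurs in none of them. Call an object *hidden* if its address contains $i^*$, and *visible* otherwise.

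The *cut wire* of a visible chain is the last wire of its segment $i^*$. At level 1, it is the chain's only wire.

Trace each probed chain wire backward in context $z$ by the following rules.

* At a cut wire, stop.
* At any other stage wire, move to the output of its private copy if its tag is on, and to the preceding wire if its tag is off.
* At any other first wire, expand its connective and continue with its operands, stopping at atomic formulas.

The trace never inspects a hidden tag, because it can reach segment $i^*$ only at the cut wire. A trace that starts at the last wire of a visible chain stops at a cut wire without using the third rule. Both the output of a private copy and the non-atomic operands of a first wire are such last wires. So the third rule is used at most once per probe.

Chains have bounded length, and entering a private copy lowers the level. Hence the set $Q_1$ of tags inspected by all the traces has bounded size.

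Each probed chain wire is now expressed as a term with at most three symbols in cut wires and atomic formulas. These expressions hold in every context that agrees with $z$ on $Q_1$. They involve at most $2r$ cut wires.

Since $J=2r+1$, some $j\in\{1,\dots,J\}$ is not the level of any of these cut wires. Call them *low* or *high* according to whether their level is below or above $j$.

The values in $z$ of the low cut wires lie in $V_{j-1}$. So do the values of the atomic formulas and the probed supply wires. Treat all these as constants, and treat the high cut wires as variables. Then $\Psi$ and $\Psi'$ become terms $\sigma$ and $\sigma'$ of the kind considered in Step 1, with constants from $V_{j-1}$.

These terms differ at the values that the high cut wires take in $z$. By the definition of $W_j$, there is a tuple $b$ with entries in $W_j$ such that
$$\sigma(b)\ne\sigma'(b).$$

**Step 4: Realizing the witness.** Prescribe tag values as follows.

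1. Each tag in $Q_1$ keeps its value in $z$.
2. For each low cut wire, every tag inside the copy that directly contains its chain, including tags in nested copies, keeps its value in $z$.
3. For each high cut wire, let $w$ be its entry of $b$. In segment $i^*$ of its chain, the tag of stage $(j,w)$ is on and the tags of the other stages are off. All tags inside the private copy of stage $(j,w)$ are off.

The stage in item 3 exists because the chain has level greater than $j$.

The prescriptions do not conflict. The tags in item 3 are hidden, while those in item 1 are visible. A copy in item 2 is visible, so it does not lie inside a hidden segment. It has level below $j$, so it does not contain a high chain. Finally, no segment in item 3 lies inside another, because their chains are all visible.

The number of prescribed tags is bounded in terms of $r$ and $W_1,\dots,W_J$ alone. Let $\kappa$ be such a bound. Only hidden tags can receive values different from those in $z$, and no hidden block owns a probed wire.

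By Lemma 5, at least a $\delta_0$ fraction of contexts satisfy the prescriptions and preserve the probed supply wires. In each such context, the low cut wires keep their values and the high cut wires take the values $b$. So $\Psi$ and $\Psi'$ take the values $\sigma(b)$ and $\sigma'(b)$.

**Step 5: A short episode.** The pair $(\sigma(b),\sigma'(b))$ belongs to a finite set of pairs of distinct elements of $\mathcal C$, and this set does not depend on the mission. Choose $m$ so that each pair is distinguished by a path with at most $m$ states.

Let $p$ be the least positive transition probability of $M$. In every context, random practice produces any given such path with probability at least $(m|S|)^{-1}(p/|A|)^{m-1}$. Property 2 therefore holds with
$$\delta=\delta_0\,(m|S|)^{-1}(p/|A|)^{m-1}. \qquad\square$$

### A.3 Proof of Lemma 5

Steps 1 and 2 use the standard construction of bounded independence [1] and its composition with a small-bias space [12]. Steps 3 and 4 protect the intermediate wires.

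**Step 1: A linear supply.** Let $\ell=\lceil\log(N+1)\rceil$. Choose distinct nonzero elements $\alpha_1,\dots,\alpha_N$ of $\mathbb F_{2^\ell}$, and identify this field with $\mathbb F_2^\ell$ as a vector space. Give each block $\beta$ its own vectors of bits $v_{\beta,1},\dots,v_{\beta,\kappa}\in\mathbb F_2^\ell$. Together these form a string $v$ of $D=O(\log N)$ bits.

Compute all nonempty parities of each vector $v_{\beta,e}$, using at most one $\oplus$ per parity. Then compute
$$t_{\beta,i}=\bigoplus_{e=1}^{\kappa}\langle\alpha_i^e,v_{\beta,e}\rangle .$$
This takes $O(N)$ wires. We call these wires and the bits of $v$ *linear wires*. Each is a linear form in the bits of one block, which we make its owner.

Any $\kappa$ or fewer tags of one block are linearly independent. Otherwise, some set $I$ with $1\le|I|\le\kappa$ would satisfy $\sum_{i\in I}\alpha_i^e=0$ for $e=1,\dots,\kappa$, contradicting the nonsingularity of a Vandermonde matrix.

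The conditions in the definition of freeness are at most $r+\kappa$ linear equations in $v$. They are consistent: leave unchanged every block that owns a wire of $R$, and use linear independence in the other blocks. Taking the bits of $v$ as cues thus gives a free supply with $O(\log N)$ cues and $\delta_0=2^{-r-\kappa}$.

**Step 2: A short seed.** Put $\varepsilon=2^{-r-\kappa-1}$. The *bias* of a random bit $x$ is $|\mathbb E(-1)^x|$. We claim that, for some $d=\log D+O(1)$, there is a map $G:\{0,1\}^d\to\{0,1\}^D$ such that every nonempty parity of $(u,G(u))$ has bias at most $\varepsilon$ for uniform $u$.

Choose $G$ uniformly at random. Parities of $u$ alone are unbiased. By Hoeffding's inequality, any other parity has bias above $\varepsilon$ with probability at most $2\exp(-\varepsilon^2 2^d/2)$. There are at most $2^{d+D}$ parities, so a union bound proves the claim when $2^d$ is a large enough constant multiple of $D$. Replacing $G$ by $G\oplus G(0)$ preserves the biases and gives $G(0)=0$.

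Consider a consistent system of linear equations in the formal variables $(u,v)$, of rank $\rho\le r+\kappa$. Expanding its indicator function into characters shows that
$$\Pr_u\big[(u,G(u))\text{ satisfies the system}\big]\ \ge\ 2^{-\rho}-\varepsilon\ \ge\ \varepsilon. \tag{1}$$

We take the $d=\log\log N+O(1)$ bits of $u$ as cues, and feed $v=G(u)$ to the network of Step 1.

**Step 3: Computing $G$ under masks.** Write each bit of $G$ as a sum of monomials over $\mathbb F_2$. This gives a circuit with $O(D2^d)=O(\log^2N)$ gates. It starts from the constant $\top$, and every gate has the form $g=a\oplus b$ or $g=u_j\wedge a$.

Let $\lambda_g$ denote the gate's operation on its operands, with $b$ omitted in the second case. For fixed $u$, the map $\lambda_g$ is linear. Write $g(u)$ for the gate's value.

On separate cues, take an *inner supply* with blocks $1,\dots,r+1$ that is $(r,3r(r+1),\delta')$-free. Let it provide a tag $t_{g,i}$ in block $i$ for each gate $g$. For the constant, put $\mu_\top=\top$ and $t_{\top,i}=\bot$. For each gate $g$ and each $1\le i\le r+1$, add the wires
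$$e_{g,i}=\lambda_g(t_{a,i},t_{b,i}),\qquad e'_{g,i}=e_{g,i}\oplus t_{g,i},$$
$$\mu_{g,0}=\lambda_g(\mu_a,\mu_b),\qquad \mu_{g,i}=\mu_{g,i-1}\oplus e'_{g,i},$$
and put $\mu_g=\mu_{g,r+1}$. We call these the *wires of $g$*. Linearity and induction give
$$\mu_g=g(u)\oplus t_{g,1}\oplus\dots\oplus t_{g,r+1}. \tag{2}$$

If $g$ computes a bit of $v$, add the *readout wires* $\mu_g\oplus t_{g,1}\oplus\dots\oplus t_{g,i}$ for $1\le i\le r+1$. The last of these is that bit.

The *outer supply* consists of all these wires, including those of the inner supply, followed by the network of Step 1. Its tags are those of Step 1, and they are off in context $0$ because $G(0)=0$. Linear wires keep their owners. A readout wire is owned by the block of the bit being read out. No other wire has an owner in the outer supply.

**Step 4: The outer supply is $(r,\kappa,\varepsilon\delta')$-free.** Fix $z$, $R$, $Q$, and prescribed values as in the definition. Let $u$ be the seed in $z$. Impose the following equations on a new pair $(u',v')$.

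* Each linear wire or seed cue in $R$ keeps its value.
* For each readout wire in $R$, the bit being read out keeps its value.
* For each wire in $R$ of a gate $u_j\wedge a$, the cue $u_j$ keeps its value.
* The tags in $Q$ take their prescribed values.

There are at most $r+\kappa$ equations. They are consistent in the formal variables: take $u'=u$ and choose $v'$ as in Step 1. By (1), at least an $\varepsilon$ fraction of seeds $u'$ satisfy them with $v'=G(u')$. Fix such a seed, and put $\Delta_g=g(u)\oplus g(u')$, with $\Delta_\top=0$.

Choose $i^*\in\{1,\dots,r+1\}$ so that $R$ contains no wire $e_{g,i^*}$ and no inner wire whose owner in the inner supply is $i^*$. This is possible because each wire of $R$ excludes at most one index.

Let $F$ consist of the gates that have a wire or readout wire in $R$, together with their operands. Then $|F|\le3r$. For each gate $g\in F$, prescribe that $t_{g,i^*}$ changes by $\Delta_g$ and that its other tags keep their values. By freeness of the inner supply, at least a $\delta'$ fraction of inner contexts satisfy these prescriptions and preserve the inner wires in $R$. We check that they preserve all other wires of $R$ as well.

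By (2), $\mu_g$ is unchanged for every $g\in F$. Suppose $g$ has a wire in $R$. Then $\lambda_g$ is the same map under $u$ and $u'$, so $\mu_{g,0}$ is unchanged. So are $e_{g,i}$ and $e'_{g,i}$ for $i\ne i^*$. The wire $e'_{g,i^*}$ changes by
$$\lambda_g(\Delta_a,\Delta_b)\oplus\Delta_g=0.$$
Hence every $\mu_{g,i}$ is unchanged. The only wire of $g$ that can change is $e_{g,i^*}$, which is not in $R$.

If $g$ has a readout wire in $R$, then $\Delta_g=0$. Both $\mu_g$ and its tags are unchanged, so the readout wire is unchanged. Linear wires and seed cues in $R$ are preserved by the equations. This proves freeness.

**Step 5: Iteration.** Suppose that, for all parameters, free supplies of length $N$ exist with $O(N)$ wires and $k'(N)$ cues. Steps 2–4 then give free supplies, for all parameters, with $O(N)$ wires and
$$\log\log N+O(1)+k'\big(O(\log^2N)\big)$$
cues. Step 1 provides $k'(N)=O(\log N)$. One application gives $O(\log\log N)$ cues, and a second gives $\log\log N+O(\log\log\log N)$. □

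### A.4 Proof of Theorem 3

Take $m$ and $\delta$ from Lemma 2, and set $\eta_0=\delta/(10m)$. Let each round have $E$ episodes, and hence at most $mE$ signals.

Fix a round with lesson $\Phi$, and a formula $\Psi\in\tau(K_0\cup\Gamma)$ inequivalent to $\Phi$. Let $Z$ be the number of signals in the round on which their ideal feedback differs. By Lemma 2 and a Chernoff bound, $Z\ge\delta E/2$ except with probability $e^{-\delta E/8}$.

Condition on episodes for which this holds. Before the adversary acts, the strikes of $\Psi$ minus the strikes of $\Phi$ form a sum of $Z$ independent signs, each with mean $1-2\theta$. By Hoeffding's inequality, this sum is at least
$$(1-2\theta)Z/2\ \ge\ (1-2\theta)\delta E/4,$$
except with probability $e^{-(1-2\theta)^2\delta E/16}$. The adversary can reduce it by at most
$$2\eta mE\le(1-2\theta)\delta E/5.$$
So $\Psi$ receives strictly more strikes than $\Phi$.

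There are $O(n^{s+1})$ pairs consisting of a round and a formula $\Psi$, and these pairs are fixed before training. With $E$ as in the theorem, a union bound shows that all the comparisons hold with probability at least $1-\xi$.

On this event, we show by induction that every selected hypothesis is equivalent to its round's lesson. Suppose this holds before round $i$. Then every member of $H_i$ is equivalent to a member of $\tau(K_0\cup\Gamma)$. Since the curriculum is stepwise, $H_i$ also contains a single-connective hypothesis equivalent to the current lesson. That hypothesis beats every inequivalent one, which completes the induction. Property 1 of Lemma 2 now gives the mission.

The lower bound on $Z$ used only verdicts, so the proof also applies when the other signals are ignored. The agent then evaluates polynomially many formulas of size $O(n)$ on paths of bounded length. This takes polynomial time and requires no planning. □

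**Remark.** The induction works for any $H_i\subseteq\tau(K_i)$ that contains all single-connective hypotheses. If ties favor these hypotheses, then $K_i$ stays closed under subformulas. Every result of a template that takes known formulas apart is then an instance of an ordinary template over $K_i$. Including those ordinary templates in $\tau$ proves the claim made after Theorem 3.

### A.5 Proof of Corollary 4

The upper bound is Theorem 3. For the lower bound, define the *complexity* of a mission as the least size of an equivalent cue-free formula. Since there are infinitely many inequivalent missions, some formula has complexity greater than $n$.

Choose a minimal subformula with this property. Its operands, of which there are at most two, have complexity at most $n$, and their complexities sum to at least $n$. One of them is therefore a mission with complexity between $n/2$ and $n$.

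Replacing cues by $\bot$ does not increase the size of a formula. If this mission can be taught, Theorem 1 gives
$$n/2\ \le\ |P|+k+2+2s\cdot2^{\,2^kC^h}.$$
Here $h=m$ for random practice, and $h=\lceil3/\eta\rceil$ in the deterministic case. Taking logarithms twice yields $k\ge\log\log n-h\log C-O(1)$. □

## REFERENCES

[1] Noga Alon, László Babai, and Alon Itai. 1986. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms* 7.

[2] Dana Angluin, James Aspnes, Jiang Chen, and Yinghua Wu. 2009. Learning a circuit by injecting values. *Journal of Computer and System Sciences* 75.

[3] Dana Angluin and Philip Laird. 1988. Learning from noisy examples. *Machine Learning* 2.

[4] Giuseppe De Giacomo and Moshe Y. Vardi. 2013. Linear temporal logic and linear dynamic logic on finite traces. In *IJCAI*.

[5] Sally A. Goldman and Michael J. Kearns. 1995. On the complexity of teaching. *Journal of Computer and System Sciences* 50.

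[6] Sally A. Goldman and H. David Mathias. 1996. Teaching a smarter learner. *Journal of Computer and System Sciences* 52.

[7] Yuval Ishai, Eyal Kushilevitz, Xin Li, Rafail Ostrovsky, Manoj Prabhakaran, Amit Sahai, and David Zuckerman. 2013. Robust pseudorandom generators. In *ICALP*.

[8] Yuval Ishai, Amit Sahai, and David Wagner. 2003. Private circuits: Securing hardware against probing attacks. In *CRYPTO*.

[9] W. Bradley Knox and Peter Stone. 2009. Interactively shaping agents via human reinforcement: The TAMER framework. In *K-CAP*.

[10] Michael L. Littman, Ufuk Topcu, Jie Fu, Charles Isbell, Min Wen, and James MacGlashan. 2017. Environment-independent task specifications via GLTL. arXiv:1704.04341.

[11] James MacGlashan, Mark K. Ho, Robert Loftin, Bei Peng, Guan Wang, David L. Roberts, Matthew E. Taylor, and Michael L. Littman. 2017. Interactive learning from policy-dependent human feedback. In *ICML*.

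[12] Joseph Naor and Moni Naor. 1993. Small-bias probability spaces: Efficient constructions and applications. *SIAM Journal on Computing* 22.

[13] Nived Rajaraman, Audrey Huang, Miroslav Dudík, Robert Schapire, Dylan Foster, and Akshay Krishnamurthy. 2026. Learning to reason with curriculum II: Compositional generalization. arXiv:2606.27721.

[14] Ronald L. Rivest and Robert Sloan. 1994. A formal model of hierarchical concept learning. *Information and Computation* 114.

[15] Rajarshi Roy and Xiaowei Huang. 2026. Active learning of temporal specifications through distinguishing queries. arXiv:2611.17866.

[16] John von Neumann. 1956. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*.

[17] Guan Wang, Carl Trimbach, Jun Ki Lee, Mark K. Ho, and Michael L. Littman. 2020. Teaching a robot tasks of arbitrary complexity via human feedback. In *HRI*.

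[18] Zhe Xu, Yuxin Chen, and Ufuk Topcu. 2020. Adaptive teaching of temporal logic formulas to learners with preferences. arXiv:2001.09956.
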